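# Equivalence Testing: The Power of One Round under Restricted Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivalence testing asks whether two unknown distributions on $[n]$ are equal or far apart in total variation distance. Conditional samples reduce its cost from polynomial to polylogarithmic in $n$, even when the queries are made in parallel. Existing testers, however, are each built for a particular collection of conditioning sets. We ask how much adaptivity is needed when the allowed sets form an arbitrary family.

We show that one round of adaptivity always suffices if the tester may condition on the union of two allowed sets. For every family and constant distance, a fully adaptive $q$-query tester can be replaced by a one-round tester making $\tilde O(q^{7/6}\log^2 n)$ queries, and the exponent $7/6$ is optimal. For estimating the distance, one round loses only a polylogarithmic factor, and we determine the query complexity of every family up to such a factor. Both the round and the union are necessary. Non-adaptive testers can be exponentially worse, and without unions there is an infinite hierarchy in which each further round saves an exponential factor.

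## 1 Introduction

Distribution testing studies how few observations are needed to decide whether unknown distributions have a given property. Its basic two-sample problem is *equivalence testing*: decide whether distributions $P$ and $Q$ on $[n]$ are equal or $\varepsilon$-far. With ordinary samples this costs $\Theta(n^{2/3})$ for constant $\varepsilon$ [BFRSW13, CDVV14]. In the conditional sampling model COND [CFGM13, CRS15], a tester chooses a set and receives a sample conditioned on it, and about $\log\log n$ queries suffice [FJOPS15].

Two difficulties arise in using such testers. First, they are sequential. Second, an actual source supports only some conditioning sets: a solver handles only certain constraints, and a database may refuse queries that select few records. Restrictions such as pairs, intervals and subcubes have been studied one at a time.

Chakraborty, Chakraborty, Kumar and Meel [CCKM24] addressed the first difficulty with an $\tilde O(\log n)$-query tester that uses one round of adaptivity. It first draws samples, and then conditions on unions of two sets, such as $\{i\}\cup S$ and $\{i\}\cup\{j\}$.

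We show that this pattern works for every family $\mathcal F$ of allowed sets. We define a combinatorial parameter of $\mathcal F$, its *load*, which bounds the one-round complexity from above and the fully adaptive complexity from below. Consequently, one round costs at most the power $7/6$ for equivalence testing, and only a polylogarithmic factor for distance estimation (Theorem 4.1). The power $7/6$ is attained (Theorem 5.1).

We also determine how many rounds are needed, for the worst family, to come within $\mathrm{poly}(q,\log n)$ of a fully adaptive $q$-query tester.

| A query may condition on | Rounds of adaptivity needed | Theorems |
|---|---|---|
| one set of $\mathcal F$ | no constant suffices | 6.2 |
| a union of two sets of $\mathcal F$ | exactly one | 4.1, 6.1 |
| any union of sets of $\mathcal F$ | zero | 4.1, B.1 |

## 2 Notations and Preliminaries

Throughout, $n\ge2$ and $0<\varepsilon\le 1/2$. The notation $\tilde O(g)$ hides factors polylogarithmic in $g$. For a function $w$ on $[n]$, let $w(S)=\sum_{x\in S}w(x)$. We write $U_S$ for the uniform distribution on $S$ and $d_{TV}(P,Q)=\frac12\|P-Q\|_1$. The distribution $D$ conditioned on $S$ is $D_S$. As in [CFGM13, CCKM24], $D_S=U_S$ when $D(S)=0$.

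Let $M=(P+Q)/2$. A *labelled draw* chooses a uniform label in $\{+1,-1\}$ and samples from $P$ or $Q$ accordingly. The point has law $M$. Given the point $x$, the label has mean
$$f(x)=\frac{P(x)-Q(x)}{P(x)+Q(x)}.$$

**Definition 2.1 (Query model).** A *family* $\mathcal F$ is a collection of nonempty subsets of $[n]$ that includes $[n]$. An $\mathcal F$-query names $D\in\{P,Q\}$ and $S\in\mathcal F$, and returns an independent sample from $D_S$. We write $\mathcal F^+=\{S\cup S':S,S'\in\mathcal F\}$, so that $\mathcal F\subseteq\mathcal F^+$.

**Definition 2.2 (Rounds).** An $r$-round algorithm makes its queries in $r+1$ batches. Each batch depends only on its coins and on answers to earlier batches. Let $\mathsf{Eq}_r(\mathcal F,\varepsilon)$ be the least number of $\mathcal F$-queries with which such an algorithm distinguishes $P=Q$ from $d_{TV}(P,Q)\ge\varepsilon$ with probability $2/3$. Define $\mathsf{Est}_r(\mathcal F,\varepsilon)$ likewise for estimating $d_{TV}(P,Q)$ within $\pm\varepsilon$. The subscript $\infty$ means full adaptivity.

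**Definition 2.3 (Load).** A *scheme* is a partition of $[n]$ into nonempty *cores* $C_1,\dots,C_m$, together with sets $S_i\in\mathcal F$ satisfying $C_i\subseteq S_i$. Its *overlap* is $\omega=\max_y|\{i:y\in S_i\}|$. For $0<\alpha\le1$, the *load* of $\mathcal F$ is
$$\Lambda_\alpha(\mathcal F)=\min_{\text{schemes}}\ \max_{y\in[n]}\sum_{i:\,y\in S_i}|C_i|^\alpha .$$

For example, $\Lambda_\alpha(\{[n]\})=n^\alpha$, and $\Lambda_\alpha=1$ if all singletons are allowed. Besides standard concentration bounds, we use two results on ordinary samples.

**Lemma 2.4** ([DKN17, Lemma 2.5], extending [CDVV14]). Let $\|P-Q\|_{1,h}$ be the sum of the $h$ largest values of $|P(x)-Q(x)|$. Then $O(h^{2/3}\eta^{-4/3}+h^{1/2}\eta^{-2})$ samples distinguish $P=Q$ from $\|P-Q\|_{1,h}>\eta$ with probability $2/3$.

**Lemma 2.5** ([VV11]). For some constant $\varepsilon_0>0$, estimating $d_{TV}(D,U_{[g]})$ within $\pm\varepsilon_0$ with probability $2/3$ requires $\Omega(g/\log g)$ samples from a distribution $D$ on $[g]$.

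## 3 Related Work

With unrestricted conditioning, adaptive equivalence testing has complexity $\tilde\Theta(\log\log n)$ for constant $\varepsilon$ [FJOPS15, ACK18, CCK24, AFL25]. Kamath and Tzamos [KT19] gave a non-adaptive tester with $\tilde O(\log^{12}n/\varepsilon^2)$ queries, and Kamath [Kam26] recently obtained the tight bound $\tilde\Theta(\log n/\varepsilon^2)$.

Canonne, Ron and Servedio [CRS15] introduced pair and interval conditioning. Subcube conditioning is studied in [BC18, AFL24], and learning from restricted conditioning sets in [KSTV26]. Canonne and Gur [CG18] proved an adaptivity hierarchy for property testing by varying the property. In our hierarchy the problem is fixed and the family varies.

**Comparison with [CCKM24] and [Kam26].** Both testers condition on random subsets of every density, which a restricted family need not contain. We know of no earlier bounds for equivalence testing that track the complexity of an arbitrary family. When $\Lambda_1=1$, our algorithm uses $\tilde O(\log n)$ queries for constant $\varepsilon$, as in [CCKM24], and also estimates the distance. We do not improve the bounds for unrestricted equivalence testing.

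Several ingredients come from earlier work. Comparing the masses of a sampled point's neighbourhood is an idea of [CRS15]. Heavy decoy elements go back to [BFRSW13], and hidden random supports appear in [ACK18]. Our greedy construction uses the standard exponential potential for packing problems, as in [You95].

## 4 A One-Round Adaptive Algorithm for Every Family

**Theorem 4.1.** Let $\mathcal F$ be any family on $[n]$.

(a) If $q=\mathsf{Eq}_\infty(\mathcal F^+,1/4)$, then
$$\mathsf{Eq}_1(\mathcal F^+,\varepsilon)\le\Lambda_{2/3}(\mathcal F)\cdot\tilde O\!\left(\frac{\log n}{\varepsilon^{11}}\right)\quad\text{and}\quad \Lambda_{2/3}(\mathcal F)=O\big(q^{7/6}\log^3(2q)\log n\big).$$

(b) If $q=\mathsf{Est}_\infty(\mathcal F^+,\varepsilon_0/3)$, then
$$\mathsf{Est}_1(\mathcal F^+,\varepsilon)\le\Lambda_{1}(\mathcal F)\cdot\tilde O\!\left(\frac{\log n}{\varepsilon^{11}}\right)\quad\text{and}\quad \Lambda_{1}(\mathcal F)=O(q\log^2 n).$$

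For symmetric families the method determines both complexities.

**Corollary 4.2.** Suppose $\mathcal F$ is invariant under a transitive permutation group and its smallest set has size $s$. For sufficiently small constant $\varepsilon$ and every $1\le r\le\infty$, we have $\mathsf{Eq}_r(\mathcal F^+,\varepsilon)=s^{2/3}$ and $\mathsf{Est}_r(\mathcal F^+,\varepsilon)=s$, up to $\mathrm{polylog}\,n$ factors.

This covers sets of size at least $s$, subcubes of bounded codimension, and Hamming balls of at least a given radius.

### 4.1 High-Level Overview

Fix a scheme. If $P$ and $Q$ are far, they differ either in the masses of the cores or inside a typical core. We detect the first case by sampling cores and comparing them through the unions $S_i\cup S_j$. For the second we run an ordinary tester inside a sampled core. It needs about $|C_i|^{2/3}$ samples, each costing $P(S_i)/P(C_i)$ queries. Averaged over the sampled core, this cost is at most the load.

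For the converse, we show that a large load yields a set $G$ and a background mass that dominates $G$ in every allowed query. We hide a perturbation in $G$. Let $\lambda_x$ measure the total exposure of $x$ to the queries. The background forces $\|\lambda\|_3\lesssim q/\Lambda_{2/3}$.

Decoys at every scale then limit the tester's information to about $\sum\lambda_x^2$, summed over the roughly $q$ points it has seen. By Hölder's inequality this is at most $q^{7/3}/\Lambda_{2/3}^2$, which gives the exponent $7/6$.

### 4.2 Algorithm Description

Fix a scheme with overlap $\omega$. Put $\bar P(i)=P(C_i)$, define $\bar Q$ and $\bar M$ likewise, and let $\bar f=(\bar P-\bar Q)/(\bar P+\bar Q)$. We sample an index by sampling a point and recording only its core.

**Algorithm 1: $\mathsf{EstDist}(\varepsilon)$.** Set $\delta=\varepsilon/50$ and $B=\Theta(\delta^{-2}\log(n/\delta)\log(1/\delta))$, with a large enough constant. Set
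$$t=\lceil2\delta^{-2}\ln(2/\delta)\rceil,\quad N=\lceil2tB/\delta\rceil,\quad a=\lceil\delta^{-2}\ln(4N/\delta)\rceil,\quad R=\lceil4a\omega/\delta^2\rceil .$$
Return the average of $O(1/\varepsilon^2)$ independent copies of the following trial.

1. Draw a pivot $i\sim\bar M$ and $N$ labelled indices from $\bar M$.
2. For each drawn index $j\ne i$, query $S_i\cup S_j$ a total of $R$ times under each distribution. The draw is a *match* if, under each distribution, at least $a$ answers lie in $C_i\cup C_j$, and the fraction of the first $a$ of these lying in $C_i$ is within $2\delta$ of $1/2$. A draw with $j=i$ is always a match.
3. If there are at least $t$ matches, output the absolute value of their average label. Otherwise output $1$.

**Algorithm 2: $\mathsf{LoadTester}(\varepsilon)$.** Use a scheme attaining $\Lambda=\Lambda_{2/3}(\mathcal F)$, and put $u=\lceil20/\varepsilon\rceil$. By Lemma 2.4 and repetition, $n_i=O(|C_i|^{2/3}\varepsilon^{-2}\log(1/\varepsilon))$ samples per distribution test equivalence on $C_i$ at distance $\varepsilon/4$ with error $1/(100u)$. Let $R'=200u\max_y\sum_{i:y\in S_i}n_i$.

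1. Reject if $\mathsf{EstDist}(\varepsilon/5)>\varepsilon/4$.
2. Draw $u$ indices from $\bar P$. For each such $i$, query $S_i$ a total of $R'$ times under each distribution. Reject if either distribution gives fewer than $n_i$ answers in $C_i$, or if the test on the first $n_i$ such answers rejects.
3. Otherwise accept.

**Query complexity.** $\mathsf{EstDist}$ makes $O(NR/\varepsilon^2)=\omega\cdot\tilde O(\log n/\varepsilon^{11})$ queries. In $\mathsf{LoadTester}$ we have $\omega\le\Lambda$, and Step 2 costs $O(\Lambda\varepsilon^{-4}\log(1/\varepsilon))$.

**One-round adaptivity.** All indices are drawn in the first batch. They determine all remaining queries, which form the second batch.

### 4.3 Technical Analysis

**Lemma 4.3.** With probability $0.99$, $\mathsf{EstDist}(\varepsilon)$ is within $\varepsilon$ of $d_{TV}(\bar P,\bar Q)$.

*Proof.* It suffices to show that the mean of one trial is within $\varepsilon/2$ of $d_{TV}(\bar P,\bar Q)=\mathbb E_{i\sim\bar M}|\bar f(i)|$.

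By Hoeffding's inequality, except with probability $\delta$, every fraction computed under $P$ is within $\delta$ of $\bar P(i)/(\bar P(i)+\bar P(j))$ whenever the denominator is positive, and the same holds under $Q$. Assume this, and consider a match $j$. If a denominator vanishes, then $\bar f(i)=\bar f(j)$. Otherwise both $|\ln(\bar P(i)/\bar P(j))|$ and $|\ln(\bar Q(i)/\bar Q(j))|$ are at most $\ln\frac{1+6\delta}{1-6\delta}\le13\delta$. Since $\bar f=\tanh(\frac12\ln(\bar P/\bar Q))$, we get $|\bar f(i)-\bar f(j)|\le13\delta$.

Given the indices and the answers in Step 2, the labels are independent with means $\bar f(j)$. So, except with a further probability $\delta$, a trial with at least $t$ matches is within $14\delta$ of $|\bar f(i)|$. The default output $1$ is also this accurate if $|\bar f(i)|>1-\delta$.

It remains to show that other pivots usually have enough matches. Call $i$ *regular* if
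$$|\bar f(i)|\le1-\delta,\qquad \bar M(i)\ge\delta/n,\qquad M(S_i)\le\omega\bar M(i)/\delta .$$
Since $\sum_iM(S_i)\le\omega$, the indices violating one of the last two conditions have mass at most $2\delta$. Group the regular indices by $(\lfloor\delta^{-1}\ln\bar P(i)\rfloor,\lfloor\delta^{-1}\ln\bar Q(i)\rfloor)$. There are at most $B$ groups, so those of mass below $\delta/B$ have total mass at most $\delta$.

Suppose the pivot lies in one of the other groups. Except with probability $e^{-t/4}\le\delta$, at least $t$ draws lie in its group. Every regular $j$ satisfies $\bar P(j)\ge\delta\bar M(j)\ge\delta^2P(S_j)/(2\omega)$, and likewise for $Q$. For these draws, each answer therefore lies in $C_i\cup C_j$ with probability at least $\delta^2/(2\omega)$. Except with probability $2Ne^{-a/4}\le\delta$, they all receive enough answers. Their true fractions are within $\delta/4$ of $1/2$, so they are all matches.

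The exceptional probabilities sum to $7\delta$. The bias is thus at most $21\delta<\varepsilon/2$. ∎

**Lemma 4.4.** $\mathsf{LoadTester}$ is correct with probability at least $2/3$.

*Proof.* Let $P=Q$. For $i\sim\bar P$, the expected number of queries needed to collect $n_i$ answers in $C_i$ is at most
$$\sum_in_iP(S_i)\le\max_y\sum_{i:y\in S_i}n_i.$$
By Markov's inequality, a shortage occurs with total probability at most $0.01$. The other two reasons for rejection each have probability at most $0.01$.

Let $d_{TV}(P,Q)\ge\varepsilon$. By the triangle inequality,
$$\varepsilon\le d_{TV}(\bar P,\bar Q)+\sum_i\bar P(i)\,d_{TV}(P_{C_i},Q_{C_i}).\tag{1}$$
If the first term is at least $\varepsilon/2$, Step 1 rejects with probability $0.99$. Otherwise, except with probability $e^{-5}$, Step 2 draws an index with $d_{TV}(P_{C_i},Q_{C_i})\ge\varepsilon/4$. If there is no shortage for this index, its test receives independent samples from $P_{C_i}$ and $Q_{C_i}$, and rejects with probability at least $0.99$. ∎

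We now turn to the lower bounds. A *background* is a pair $(G,b)$, where $G\subseteq[n]$ is nonempty, $b:[n]\to[0,\infty)$ equals $1$ on $G$, and $b([n]\setminus G)\le|G|/10$. We use two lemmas, proved at the end of this section.

**Lemma 4.5.** Let $K=\Lambda_\alpha(\mathcal F)/(320\log_2n)$. There is a background such that $b(S)\ge K|S\cap G|^{1-\alpha}$ for every $S\in\mathcal F^+$ that meets $G$.

For the second lemma, fix a background and a $q$-query algorithm. Let $J=\lceil C_0\ln(2q)\rceil$, where $C_0$ is a large absolute constant.

**The priors.** We define two priors, *yes* and *no*, on weight functions $(w,w')$, and take $P\propto w$ and $Q\propto w'$. Outside $G$, put $w=w'=b$. The points of $G$ are independent:

- For $j=1,\dots,J$, with probability $\pi_j=2^{-j}/(1000J)$, the point is a *decoy* with weights $(2^j,2^j)$.
- With the remaining probability $\pi_0$, it is *light*. Its weights are $(1,1)$ under yes. Under no they are $(3/2,1/2)$ or $(1/2,3/2)$, according to a uniform sign.

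**The Poisson experiment.** A query missing $G$ has a known answer distribution. We answer it using the algorithm's coins and put $\tau(S)=0$.

For any other query, put $\tau(S)=J/b(S)$. For each $x\in S$, reveal independent Poisson numbers of $P$-hits and $Q$-hits, with means $\tau(S)w(x)$ and $\tau(S)w'(x)$. Answer with a uniformly chosen hit of the requested kind, or arbitrarily if there is none. Given that such a hit exists, the answer has the correct law. Since $w,w'\ge b/2$, the simulation fails with total probability at most $qe^{-J/2}\le0.01$.

For $x\in G$, its *exposure* $\lambda_x$ is the sum of $\tau(S)$ over the queries containing $x$. Let $H$ be the set of points of $G$ that are hit at least once. The transcript consists of all coins and all hit counts.

**Lemma 4.6.** There is an absolute constant $c>0$ for which the following hold.

(i) Under yes, given the transcript so far, a point of $G$ not yet hit is hit during a further prescribed exposure $\tau$ with probability at most $3\tau$. Consequently $\mathbb E_{\rm yes}|H|\le3qJ$.

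(ii) Suppose that $|G|\ge C_0$, that $\max_x\lambda_x\le c/J$ always, and that
$$\mathbb E_{\rm yes}\sum_{x\in H}\lambda_x^2\le c/J^2.$$
Then the algorithm errs with probability more than $0.4$ on some input with $P=Q$ or $d_{TV}(P,Q)\ge1/4$.

**Proof of Theorem 4.1.** Lemma 4.4 gives the algorithm in (a). For (b), take a scheme attaining $\Lambda_1$ and split each core into singletons, each keeping its set $S_i$. The new overlap is $\Lambda_1$, and Lemma 4.3 applies.

For the load bound in (a), apply Lemma 4.5 with $\alpha=2/3$. The triangle inequality gives, on every transcript,
$$\|\lambda\|_3\le\sum_{\text{queries }S}\tau(S)|S\cap G|^{1/3}\le qJ/K.\tag{2}$$
By the inequalities of Hölder and Jensen and Lemma 4.6(i),
$$\mathbb E_{\rm yes}\sum_{x\in H}\lambda_x^2\le\mathbb E_{\rm yes}\big[|H|^{1/3}\|\lambda\|_3^2\big]\le(3qJ)^{1/3}(qJ/K)^2.$$
Also $1.1|G|\ge b([n])\ge K$. If $K$ exceeded a large constant times $q^{7/6}J^3$, all the hypotheses of Lemma 4.6(ii) would hold, contradicting correctness.

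For (b), apply Lemma 4.5 with $\alpha=1$. We may assume $|G|$ is large, since $K\le1.1|G|$. Given samples from a distribution $D$ on $G$, put
$$Z=b([n])+|G|\le2.1|G|,\qquad P=(b+|G|D)/Z,\qquad Q=(b+\mathbf 1_G)/Z.$$
Then $d_{TV}(P,Q)=(|G|/Z)\,d_{TV}(D,U_G)$. Queries to $Q$, and queries missing $G$, need no samples from $D$. Any other query has $P(S)\ge K/Z$, so rejection sampling answers it with at most $Z/K$ samples in expectation. Take the median of a constant number of runs and truncate by Markov's inequality. Lemma 2.5 gives $q|G|/K=\Omega(|G|/\log|G|)$, so $K=O(q\log n)$. ∎

**Proof of Lemma 4.5.** Put $K_0=40K$. We claim that there are a nonempty set $A$ and weights $W\ge0$ with $W([n])=|A|$ such that $W(S)\ge K_0|S\cap A|^{1-\alpha}$ for every $S\in\mathcal F$ meeting $A$.

Suppose not. We build a scheme greedily. Let $A$ be the set of points not yet in a core, and let $\ell(y)$ be the sum of $|C_i|^\alpha$ over the chosen sets $S_i$ containing $y$. Put
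$$\Phi=\sum_y2^{\ell(y)/(2K_0)},\qquad\nu(y)=2^{\ell(y)/(2K_0)}/\Phi,\qquad W=\tfrac12(\mathbf 1_A+|A|\nu).$$
By assumption, some $S\in\mathcal F$ has $C=S\cap A\neq\emptyset$ and $|C|+|A|\nu(S)<2K_0|C|^{1-\alpha}$. Add $(C,S)$ to the scheme.

With $z=|C|^\alpha/(2K_0)$, we have $z<1$ and $z\nu(S)<|C|/|A|$. Since $2^z\le1+z$, the step multiplies $\Phi$ by at most $1+|C|/|A|$. Over all steps, $\sum|C|/|A|\le1+\ln n$. Hence the final potential is at most $en^2$. Every $\ell(y)$ is then at most $2K_0\log_2(en^2)<8K_0\log_2n=\Lambda_\alpha$, a contradiction.

Given the claim, let $G=\{x\in A:W(x)\le20\}$, so $|G|\ge0.95|A|$. Put $b=1$ on $G$ and $b=W/20$ elsewhere. This is a background, and $b\ge W/20$ everywhere. In a union of two sets of $\mathcal F$, one of the two contains at least half of the union's points in $G$. Applying the claim to that set proves the lemma. ∎

**Proof of Lemma 4.6.** Let $a_x,a'_x$ be the total numbers of $P$-hits and $Q$-hits at $x$. For fixed coins, the probability of a transcript given the weights is
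$$\prod_{x\in G}w(x)^{a_x}w'(x)^{a'_x}e^{-\lambda_x(w(x)+w'(x))}\tag{3}$$
times a factor independent of the weights on $G$. This holds for adaptive algorithms, because the transcript determines the queries.

(i) By (3), the yes-posterior of a point with no hits is its prior tilted by the decreasing function $e^{-2\lambda_xw(x)}$. Its mean weight is thus at most the prior mean, which is at most $1.001$. This gives the bound $3\tau$. As $|S\cap G|\le b(S)$, each query adds at most $3J$ points to $H$ in expectation.

(ii) By (3), the likelihood ratio of no to yes is $\prod_x\Gamma_x$. Dropping the subscript $x$ and writing $\ell=a+a'$,
$$\Gamma=1+\frac{\pi_0e^{-2\lambda}(\phi-1)}{\pi_0e^{-2\lambda}+\sum_{j\ge1}\pi_j2^{j\ell}e^{-2^{j+1}\lambda}},\qquad\phi=\frac{3^a+3^{a'}}{2^{\ell+1}}.$$
If $\ell\le1$, then $\phi=1$ and $\Gamma=1$. Otherwise take the largest $j\le J$ with $2^j\lambda\le1$. Then $j\ge1$ and $2^{-j}\le2\lambda+2^{-J}$. Keeping only this term of the denominator gives
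$$|\Gamma-1|\le1000e^2J\,(3/2)^\ell\,2^{-j(\ell-1)}\le2250e^2J\,2^{-j}=O\big(J(\lambda+2^{-J})\big).$$
For small $c$ and large $C_0$, this is at most $1/2$.

Now $\Gamma_x$ is itself the likelihood ratio for the prior that perturbs only $x$. Hence $\mathbb E_{\rm yes}\Gamma_x=1$. Using $z-\ln(1+z)\le z^2$ for $|z|\le1/2$,
$$\mathrm{KL}(\text{yes}\,\|\,\text{no})=\sum_x\mathbb E_{\rm yes}[\Gamma_x-1-\ln\Gamma_x]\le O(J^2)\Big(\mathbb E_{\rm yes}\sum_{x\in H}\lambda_x^2+3qJ4^{-J}\Big)\le\frac1{200}.$$
By Pinsker's inequality, and allowing for simulation failures, the algorithm's acceptance probabilities under the two priors differ by at most $0.07$.

Finally, consider the no prior. With probability $0.97$, the decoys have total weight at most $|G|/20$, and the sets $G_+,G_-$ of light points of each sign have sizes between $0.47|G|$ and $0.505|G|$. Then $P(G_+)\ge0.705/1.16>0.6$ and $Q(G_+)\le0.2525/0.94<0.27$, so the distributions are $1/4$-far. An algorithm with error at most $0.4$ would therefore separate the priors by at least $0.17$. ∎

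**Proof of Corollary 4.2.** With positive probability, $\lceil(2n/s)\ln n\rceil$ random images of a smallest set cover every point between $1$ and $O(\log n)$ times. Thus $\Lambda_\alpha=O(s^\alpha\log n)$. Averaging over $y$ in Definition 2.3 gives $\Lambda_1\ge s$. For the equivalence lower bound, use the background $G=[n]$. There $\lambda_x\le qJ/s$ and $\mathbb E_{\rm yes}\sum_H\lambda_x^2\le3(qJ)^3/s^2$, so Lemma 4.6(ii) applies unless $q\ge s^{2/3}/\mathrm{polylog}\,n$. ∎

## 5 Optimality of the Exponent 7/6

**Theorem 5.1.** For infinitely many $k$ there is a family $\mathcal F$ on $n\le k^7$ points with
$$\mathsf{Eq}_\infty(\mathcal F,1/4)=O(k\log^2k)\quad\text{and}\quad\mathsf{Eq}_1(\mathcal F^+,1/4)=\Omega(k^{7/6}/\log^2k).$$

Let $k$ be a large twelfth power. The domain consists of $k^5$ disjoint *blocks*. Each block is a disjoint union $X\cup Y$ with $|X|=k^{7/4}$ and $|Y|=k^{1/4}$. The family consists of:

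- the whole domain, and every union of one or two blocks;
- within each block, every set $T\cup\{y\}$ with $T\subseteq X$, $|T|\le k$ and $y\in Y$.

An adaptive tester can find a block, sample $k$ points in it, and then concentrate its queries on those points. This makes the Hölder step in Section 4 tight. A one-round tester must spend its first batch finding the block.

**Lemma 5.2.** Within one block, equivalence can be tested at distance $1/16$ with $O(k\log^2k)$ adaptive $\mathcal F$-queries.

The proof is in Appendix A.

**Proof of Theorem 5.1.** For the upper bound, run $\mathsf{LoadTester}$ with the blocks as cores and $S_i=C_i$. Step 1 costs $\tilde O(\log k)$ queries from $\mathcal F$. In Step 2, test each sampled block by a constant number of repetitions of Lemma 5.2. Correctness follows from (1).

For the lower bound, consider a one-round tester with $q\le c'k^{7/6}/\log^2k$ queries, where $c'$ is a small constant. Declare $k^3$ random blocks *active*. A query other than $[n]$ meets at most four blocks. So, with probability at least $1-4q/k^2\ge0.99$, no such query in the first batch meets an active block. Fix active blocks for which this holds with probability $0.99$ over the tester's coins. On the other coins, make the tester accept without querying. Its error remains below $0.4$.

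Let $G$ be the union of the active parts $X$. Put $b=1$ on $G$, $b=k^{3/2}/10$ on the active parts $Y$, and $b=0$ elsewhere. This is a background. Every $S\in\mathcal F^+$ meeting $G$ satisfies
$$b(S)\ge k^{3/2}/10\quad\text{and}\quad b(S)\ge k^{7/6}|S\cap G|^{1/3}/20.$$
As in (2), $\|\lambda\|_3\le\rho$, where $\rho=20qJk^{-7/6}=O(c'/J)$.

Let $H_1$ be the set of points hit in the first batch. After that batch all exposures are determined, so Lemma 4.6(i) gives
$$\mathbb E_{\rm yes}\sum_{x\in H\setminus H_1}\lambda_x^2\le3\,\mathbb E_{\rm yes}\|\lambda\|_3^3\le3\rho^3.$$

Given the coins, points enter $H_1$ independently, each with probability at most $3qJ/|G|$. Let $Z$ be the largest number of points of $H_1$ in one block. Counting pairs within blocks gives $\mathbb EZ\le1+9q^2J^2/k^3\le2$.

A query $S\ne[n]$ has $\tau(S)\le10Jk^{-3/2}$ and $|S\cap H_1|\le4Z$. The query $[n]$ has $\tau\le J/|G|$. Hence
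$$\Big(\sum_{x\in H_1}\lambda_x^2\Big)^{1/2}\le\sum_{\text{queries }S}\tau(S)|S\cap H_1|^{1/2}\le\rho\sqrt Z.$$
Altogether $\mathbb E_{\rm yes}\sum_H\lambda_x^2\le5\rho^2$. For small $c'$ this contradicts Lemma 4.6(ii). ∎

## 6 Necessity of the Round and of the Union

Subcubes of $\{0,1\}^d$ have load $1$, so Theorem 4.1 gives a one-round tester with $\tilde O(d)$ queries. Removing the round makes the cost exponential.

**Theorem 6.1.** For the family $\mathcal F$ of subcubes of $\{0,1\}^d$, we have $\mathsf{Eq}_0(\mathcal F^+,1/4)=\Omega((4/3)^{d/3})$.

Without unions, no fixed number of rounds works for all families.

**Theorem 6.2.** For every fixed $h\ge0$ and infinitely many $n$, there is a family $\mathcal F_h$ on $[n]$ with
$$\mathsf{Eq}_{h+1}(\mathcal F_h,\varepsilon)\le(\log n/\varepsilon)^{O_h(1)}\quad\text{and}\quad\mathsf{Eq}_h(\mathcal F_h,1/4)\ge n^{\Omega_h(1)}.$$

Both proofs use the following lemma, proved in Appendix A.

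**Lemma 6.3.** Let $C$ be a large absolute constant and let $|A|\ge s\ge Cq^2$. Call $S$ *revealing* if $2\le|S\cap A|<s$. Suppose a $q$-query algorithm, run on $P=Q=U_A$, makes a revealing query with probability at most $0.1$. Then it is not an equivalence tester for distance $1/4$.

**Proof of Theorem 6.1.** Let $A$ be a random subcube in which each coordinate is independently free with probability $1/2$, and otherwise fixed to a uniform bit. For any fixed subcube $S$,
$$\mathbb E\big[\mathbf 1_{S\cap A\ne\emptyset}/|S\cap A|\big]=(3/4)^d,$$
because every coordinate contributes the factor $3/4$, whether or not $S$ fixes it. Thus $\Pr[1\le|S\cap A|<s]\le s(3/4)^d$.

Put $s=\lceil Cq^2\rceil$. Apply this bound to the whole cube and to the at most $2q$ subcubes used by a non-adaptive tester. If $(2q+1)s(3/4)^d\le0.01$, Markov's inequality gives a set $A$ satisfying the hypotheses of Lemma 6.3. Hence $q^3=\Omega((4/3)^d)$. ∎

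**The families $\mathcal F_h$.** Fix a large power of two $s$. Level $0$ has $n_0=s^2$ points. Its family consists of the whole domain and all sets of size one or two.

For level $h\ge1$, put $t=sn_{h-1}$, again a power of two. For every prime power $t$, there is a $t$-regular bipartite graph with $t^5$ vertices on each side and girth at least $10$ [LU95]. Regard one side as the $n_h=t^5$ points and the other as *lines* of $t$ points each. Partition each line into $s$ *cells* of size $n_{h-1}$, and place a copy of level $h-1$ on each cell. The family $\mathcal F_h$ consists of:

- the whole domain;
- all pairs of points that do not lie on a common line;
- all unions of two cells of one line;
- all sets of all the copies.

The idea is that two samples from a line identify it, while one sample does not. A tester therefore descends one level per batch.

**Lemma 6.4.** $\mathsf{Eq}_{h+1}(\mathcal F_h,\varepsilon)\le(\log n_h/\varepsilon)^{O_h(1)}$.

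The proof is in Appendix A.

**Proof of Theorem 6.2.** Since $n_h=s^{O_h(1)}$, it remains to rule out an $h$-round tester with $s\ge Cq^2$.

Build a random tree whose root, of depth $0$, is the domain. Each node of depth less than $h$ chooses a uniform line of its copy, and its children are the $s$ cells of that line. Each node of depth $h$ chooses a uniform $s$-element subset. Let $A$ be the union of these subsets. Nodes of equal depth are disjoint, and a node of depth $j$ contains exactly $s^{h-j+1}$ points of $A$.

Let $V_j$ be the union of the nodes of depth $j$. Call a query in batch $j+1$ *wide* if it is a node, or a union of two sibling nodes, of depth at most $j$.

A set from the family of an internal node is the node itself, is a union of two children, belongs to the family of a child, or meets the chosen line in at most one point. Descending from the root, we obtain the following. If a query $S$ in batch $j+1$ is not wide, then $S\cap V_j$ lies in a single node $v$ of depth $j$. Moreover, it has at most two points or lies on a line of $v$.

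Consider a modified run on $P=Q=U_A$. Wide queries are answered correctly, and their answers are *marked*. Other queries are answered as though $A$ consisted only of the points marked in earlier batches. Say that batch $j+1$ *fails* if:

1. a query that is not wide contains a point of $A$ not marked in an earlier batch; or
2. $j<h$ and, after the batch, two marked points lie in one node of depth $j+1$.

If no batch fails, the modified run agrees with the true run. In that case wide queries meet $A$ in at least $s$ points and other queries meet it in at most one, so no query is revealing.

Condition on the coins, the nodes of depth at most $j$, and the answers in the first $j$ batches of the modified run. Suppose the marked points lie in distinct nodes of depth $j$. The likelihood of these answers depends on the deeper choices only through the event that the marked points lie in $A$. So the choices inside $v$ follow their prior, conditioned on $A$ containing the marked point $x$ of $v$, if there is one.

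For $j<h$, the line chosen by $v$ is therefore uniform among the $t$ lines through $x$, or among all $t^5$ lines if there is no $x$. It contains a given unmarked point with probability at most $1/t$. It also meets a given line outside $x$ with probability at most $1/t$. Indeed, by the girth, at most one line through $x$ does so, and at most $t^2$ lines meet the given line at all. For $j=h$, a given unmarked point lies in $A$ with probability at most $1/s$. Thus each query causes a failure of the first kind with probability at most $2/s$.

For $j<h$, the answer to a wide query falls in a uniform node among at least $s$ nodes of depth $j+1$. It causes a failure of the second kind with probability at most $q/s$.

The total failure probability is at most $(2q+q^2)/s\le0.1$. Fix $A$ by averaging and apply Lemma 6.3. ∎

## 7 Conclusion

Once unions of two allowed sets are available, one round of adaptivity suffices for every family. Up to polylogarithmic factors, it costs the power $7/6$ in the worst case for equivalence testing, and nothing for distance estimation. Without such unions, no constant number of rounds suffices.

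Our results concern query complexity only. We do not address the time needed to find a good scheme, and we have not optimized the powers of $\log n$ and $1/\varepsilon$. It remains open whether a few more rounds lower the exponent $7/6$, and whether some combinatorial parameter determines the fully adaptive complexity of equivalence testing.

## A Missing Proofs

### Proof of Lemma 5.2

Here $P$ and $Q$ are distributions on one block $X\cup Y$. Put $\eta=1/16$, $\gamma=k^{-1/4}$ and $I=\lceil\ln k\rceil$, and let $c_1$ be a small constant. The tester is as follows.

1. Use Lemma 2.4, with error $0.01$ each time, to test $P=Q$ against $\|P-Q\|_{1,k^{4/3}}>\eta/4$ and against $\|P-Q\|_{1,k+1}>\gamma$. Reject if either test does.
2. Make $k$ labelled draws. Each drawn point $x$ keeps the label $\sigma_x$ of its first draw. Let $T_0$ consist of the drawn points of $X$ that do not appear among $k$ further draws from $M$. Choose $y\in Y$ uniformly.
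3. For $i=0,\dots,I$, put $S_i=T_i\cup\{y\}$. Obtain $T_{i+1}$ from $T_i$ by deleting the points seen in $k$ samples from $P_{S_i}$.
4. For each $i\le I$ and each sign, consider the points of $T_i$ with that label. Estimate their total probability under $P_{S_i}$ and under $Q_{S_i}$ within $c_1k^{-1/2}$, with error probability $1/k$. Reject if two corresponding estimates differ by more than $2c_1k^{-1/2}$. Otherwise accept.

Step 1 costs $O(k)$ queries, and the total is $O(k\log^2k)$. If $P=Q$, the tester accepts with probability $0.98-o(1)$.

Suppose $d_{TV}(P,Q)\ge\eta$. We may assume that neither inequality in Step 1 holds. Define
$$L_\pm=\{x\in X:\ \pm f(x)\ge\eta/8,\ \ \eta/(8|X|)\le M(x)\le2k^{-4/3}\}.$$
Consider the sum $\sum_x(P(x)-Q(x))_+\ge\eta$. The points of $Y$ and those with $M(x)>2k^{-4/3}$ number at most $k^{4/3}$, so they contribute at most $\eta/4$. The points of $X$ with $M(x)<\eta/(8|X|)$ contribute at most $\eta/4$, as do those with $f(x)<\eta/8$. Hence $M(L_+)\ge\eta/8$, and likewise $M(L_-)\ge\eta/8$.

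The expected number of repeated draws in $L_+\cup L_-$ during Step 2 is $O(k^{2/3})$. So, with probability $1-o(1)$, the set $T_0$ contains $\Omega(k)$ points of each of $L_+$ and $L_-$. With probability $1-o(1)$ it also contains no point with $M(x)>k^{-7/8}$, since all such points appear among the further draws.

Using $ze^{-z}\le1/e$ and $|T_i|\le k$, we get
$$\mathbb E[P(T_{i+1})\mid T_i,y]\le\sum_{x\in T_i}P(x)e^{-kP_{S_i}(x)}\le P(S_i)/e.$$
As $\mathbb EP(y)\le\gamma$, iteration gives $\mathbb EP(S_I)\le2\gamma$. With probability $0.99$, there is therefore a first index $i\le I$ with $P(S_i)\le200\gamma$. Each earlier step deletes a given point of $L_\pm$ with probability at most $4k^{-1/3}/(200\gamma)\le k^{-1/12}$.

So, with probability at least $0.98$, the sets $T=T_i$ and $S=S_i$ at this index satisfy:

- $T$ contains $\Omega(k)$ points of each of $L_+$ and $L_-$;
- every $x\in T$ has $M(x)\le k^{-7/8}$;
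- $M(S)\le201\gamma$, because $\|P-Q\|_{1,k+1}\le\gamma$.

Both $P(S)$ and $Q(S)$ are positive. With $g=(P(S)-Q(S))/(P(S)+Q(S))$, direct calculation gives
$$P_S(x)-Q_S(x)=\frac{2M(x)(f(x)-g)}{M(S)(1-g^2)}\qquad(x\in T).$$
Let $V=\sum_{x\in T}M(x)(f(x)-g)^2$. On one of $L_+,L_-$ we have $|f-g|\ge\eta/8$, so $V=\Omega(k/|X|)=\Omega(k^{-3/4})$.

Steps 2 and 3 choose $S$ without looking at the labels. Given $S$, the labels $\sigma_x$ are therefore independent with means $f(x)$. The sum $\sum_{x\in T}(\sigma_x-g)M(x)(f(x)-g)$ has mean $V$ and variance at most $k^{-7/8}V=o(V^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_{x\in T}(\sigma_x-g)\big(P_S(x)-Q_S(x)\big)\ge V/M(S)=\Omega(k^{-1/2}).$$
The coefficient $\sigma_x-g$ is constant on each label class and has absolute value at most $2$. So one class has probabilities under $P_S$ and $Q_S$ that differ by $\Omega(k^{-1/2})$. For small $c_1$, Step 4 rejects. ∎

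### Proof of Lemma 6.3

Let $P=U_A$ and $Q\propto w$, where the $w(x)$ are independent and uniform in $\{1/4,7/4\}$ for $x\in A$, and $w=0$ elsewhere. With probability $0.99$, $d_{TV}(P,Q)\ge1/4$.

Call a query *large* if $|S\cap A|\ge s$. Call a transcript *good* if it has no revealing query and the answers to its large queries are distinct points of $A$. On input $(U_A,U_A)$, the transcript is good with probability at least $0.9-q^2/s$.

Fix the coins and a good transcript. Queries to $P$, and queries with $|S\cap A|\le1$, contribute the same factor to its probability under both inputs. Let $(S_i,x_i)$ be the large queries to $Q$ and their answers. Let $\mathbb E^*$ denote expectation after tilting the law of $w$ by the density $\prod_iw(x_i)$. As the $x_i$ are distinct, this raises the mean of each $w(x_i)$ to $25/16$ and changes no other mean. The function $\prod_i1/z_i$ is convex for positive $z_i$, so
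$$\mathbb E\prod_i\frac{w(x_i)}{w(S_i)}=\mathbb E^*\prod_i\frac1{w(S_i)}\ge\prod_i\frac1{|S_i\cap A|+q}\ge\Big(1-\frac{q^2}s\Big)\prod_i\frac1{|S_i\cap A|}.$$
An algorithm that accepts $(U_A,U_A)$ with probability $2/3$ thus accepts $(P,Q)$ with probability at least $(1-1/C)(2/3-0.1-1/C)>1/2$. It is not a tester. ∎

### Proof of Lemma 6.4

We use induction on $h$. At level $0$, use $\mathsf{EstDist}$ with singleton cores.

At level $h\ge1$, write $n=n_h$. Let $\beta=(\varepsilon/\log n)^{C_1}$ for a large constant $C_1$, and let $z=\Theta(\log n/\beta)$. The first batch draws a set $Z$ by sampling $z$ times from $M$. It also draws a reserve of $\mathrm{poly}(\log n/\varepsilon)$ samples from each distribution. Define the following *pieces*:

- each point of $Z$;
- each line through two distinct points of $Z$;
- the set $E_0$ of all remaining points.

Give $E_0$ the threshold $\eta=\varepsilon$, and each of the at most $z^2$ other pieces the threshold $\eta=\varepsilon/z^2$. If $P$ and $Q$ are $\varepsilon$-far, some piece $E$ has $\sum_{x\in E}|P(x)-Q(x)|\ge\eta$.

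For every piece, estimate $P(E)$ and $Q(E)$ within $\eta/16$. Reject if the estimates differ by more than $\eta/8$, and discard the piece if either is below $\eta/4$. We have
$$\sum_{x\in E}|P(x)-Q(x)|\le|P(E)-Q(E)|+2d_{TV}(P_E,Q_E).$$
So a piece reaching its threshold either causes rejection, or is retained and has $d_{TV}(P_E,Q_E)\ge3\eta/8$.

We test all retained pieces in parallel at this distance, reducing the errors by parallel repetition. Retained pieces have mass $\Omega(\eta)$ under both distributions, so the reserve supplies the first batch of each test. Singleton pieces need no test.

On a line, run $\mathsf{LoadTester}$ with its cells as cores and $S_i=C_i$, using the level-$(h-1)$ tester inside each sampled cell. That tester starts in the second batch and uses $h+1$ batches. The total is $h+2$ batches, as required.

On $E_0$, run $\mathsf{EstDist}$ with singleton cores, and stop with an arbitrary answer if it requests a collinear pair. It remains to show that this is unlikely.

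By a union bound, with probability $0.99$ the set $Z$ meets every set of $M$-mass at least $\beta$ that is a line or a line minus one point. A line meeting $E_0$ contains at most one point of $Z$. Hence the restriction $\mu$ of $M$ to $E_0$ gives every line, and so every point, mass at most $\beta$. In particular, triples on a common line have $\mu^3$-measure at most $2\beta$.

Write $x\sim x'$ if the points are collinear or equal, and let $p$ be the $\mu^2$-measure of such pairs. Since the girth is at least $10$, every closed walk $x_1\sim x_2\sim x_3\sim x_4\sim x_1$ has three of its entries on one line. Two applications of Cauchy–Schwarz give
$$p^4\le\mu^4(x_1\sim x_2\sim x_3\sim x_4\sim x_1)\le8\beta.$$
If $E_0$ is retained, then $P_{E_0},Q_{E_0}\le O(1/\varepsilon)\mu$. Each requested pair is thus collinear with probability $O(\beta^{1/4}/\varepsilon^2)$. The number of pairs is $\mathrm{poly}(\log n/\varepsilon)$, independently of $\beta$. Taking $C_1$ large completes the proof. ∎

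## B A Non-Adaptive Algorithm for Union-Closed Families

For union-closed families, the load determines the non-adaptive complexity. The algorithm combines subsampling at geometric rates [FJOPS15, KT19] with telescoping products of conditional probabilities [CFGM13, CRS15].

**Theorem B.1.** Let $\Lambda=\Lambda_{2/3}(\mathcal F)$. Every family satisfies $\mathsf{Eq}_0(\mathcal F,1/4)\ge\Lambda/\mathrm{polylog}\,n$. If $\mathcal F$ is closed under unions, then $\mathsf{Eq}_0(\mathcal F,\varepsilon)\le\Lambda\cdot\mathrm{poly}(\log n/\varepsilon)$.

*Proof.* For a non-adaptive tester, the coins determine the exposures. Lemma 4.6(i) and (2) give $\mathbb E_{\rm yes}\sum_H\lambda_x^2\le3(qJ/K)^3$. Lemma 4.6(ii) then forces $K=O(qJ^2)$, which proves the lower bound.

For the upper bound, fix an optimal scheme and let $L=\lceil\log_2(n/\varepsilon)\rceil$. Put $I_0=[m]$, and obtain $I_{l+1}$ by keeping each index of $I_l$ independently with probability $1/2$. Let $V_l=\bigcup_{i\in I_l}S_i$. For each power of two $k\le n$, let $V_{l,k}$ be the same union restricted to indices with $k\le|C_i|<2k$. Then $V_0=[n]$, and
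$$\mathbb EM(V_l)\le2^{-l}\Lambda,\qquad\mathbb EM(V_{l,k})\le2^{-l}\Lambda/k^{2/3}.\tag{4}$$
For $l\le L$, query every nonempty $V_l$ and $V_{l,k}$ a total of $\Lambda\cdot\mathrm{poly}(L/\varepsilon)$ times under each distribution.

Let $p_0=c_2\varepsilon/(L^2\Lambda)$ and $\xi=c_2\varepsilon/L$, where $c_2$ is a small constant. The tester rejects in either of two cases:

1. For some $l$ and some $E\in\{V_{l+1},C_1,\dots,C_m\}$, the empirical value of $P_{V_l}(E)$ is at least $p_0/2$, and that of $Q_{V_l}(E)$ is at most $1-\xi/2$ times as large.
2. For some $V_{l,k}$, a core receives enough answers from both distributions to run Lemma 2.4 at distance $\varepsilon/4$ with error $1/(100n(L+1)^2)$, and that test rejects.

If $P=Q$, Chernoff and union bounds show that the tester accepts with probability $0.98$.

For soundness, consider a set $B$ of indices whose $\bar P$-masses are within a factor $2$ of each other and sum to $\mu$. Let $l^*$ be the largest $l\ge0$ with $2^{-l}|B|\ge1000$, or $0$ if there is none. By Chebyshev's inequality, with probability $0.99$ we have $|B\cap I_l|\ge2^{-l}|B|/2$ for all $l\le l^*$. In that case $P(V_l)\ge2^{-l}\mu/4$ for these $l$, and there is an index $i\in B\cap I_{l^*}$ with $\bar P(i)=\Omega(2^{-l^*}\mu)$.

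Suppose first that $d_{TV}(\bar P,\bar Q)\ge\varepsilon/20$. The indices with $\bar P(i)\ge\varepsilon/(80n)$ and $\bar Q(i)\le(1-\varepsilon/80)\bar P(i)$ have $\bar P$-mass at least $\varepsilon/40$. Choose $B$ among them with $\mu=\Omega(\varepsilon/L)$. By (4), with probability $0.99$, $P(V_l)=O(2^{-l}L\Lambda)$ for all $l\le L$.

Every conditional $P$-probability along the chain $V_0\supseteq\dots\supseteq V_{l^*}\supseteq C_i$ is then at least $p_0$. Their product is $\bar P(i)$, and the corresponding product for $Q$ is $\bar Q(i)$. So some $Q$-factor is at most $1-\xi$ times its $P$-factor, and the first rule rejects with probability $0.99$.

Otherwise, by (1), indices of $\bar P$-mass at least $\varepsilon/2$ satisfy
$$d_{TV}(P_{C_i},Q_{C_i})\ge\varepsilon/4,\qquad\bar Q(i)\ge\bar P(i)/2,\qquad\bar P(i)\ge\varepsilon/(10n).$$
Choose $B$ among them, within one size class $k$, with $\mu=\Omega(\varepsilon/L^2)$. By (4), with probability $0.98$, some $i\in B\cap I_{l^*}$ has a core of conditional probability $\Omega(\mu k^{2/3}/\Lambda)$ in $V_{l^*,k}$ under both distributions. With probability $0.98$ this core then receives enough answers and the second rule rejects. ∎
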